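# How deep must a neural net be to learn from its errors?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single threshold gate can learn on-line with polynomially many errors. Maass and Turán, who proved this, asked whether the same holds for neural nets of small depth when the learning net may be larger or deeper than the target. We show that for targets with one hidden layer and integer inputs, greater size cannot replace greater depth. Let the targets have $d$ inputs of $d^2$ bits each and $d^2$ hidden gates, and let the counterexamples be chosen by an adversary who sees the current hypothesis. Then every learning algorithm whose hypotheses have one hidden layer needs $2^{\Omega(d^{1/3})}$ hidden gates or makes $2^{\Omega(d^{1/3})}$ errors. This holds for threshold gates and for ReLU gates, with arbitrary real weights and unlimited computation. With a second hidden layer, a standard (computationally inefficient) algorithm needs only polynomial size and polynomially many errors.

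For threshold gates we also show that one hidden layer suffices if the number of inputs is constant, or if the output weights of the target are polynomially bounded integers. Finally, over a suitable subset of the domain we give a class that is learnable in polynomial time with two hidden layers, but remains exponentially hard for one hidden layer even with membership queries. The case of Boolean inputs is left open.

## 1. Introduction.

A *net with one hidden layer* of width $s$ accepts an input $\mathbf x=(x_1,\dots,x_d)$ if

$$c_0+\sum_{j=1}^{s}c_j\,\varphi(\mathbf w_j\cdot\mathbf x-t_j)\ \ge\ 0. \tag{1}$$

The weights $\mathbf w_j,c_j$ and the thresholds $t_j$ are real. We speak of a *threshold net* if $\varphi(z)$ is 1 for $z\ge0$ and 0 otherwise, and of a *ReLU net* if $\varphi(z)=\max(0,z)$. The inputs range over $\{0,\dots,n-1\}^d$.

In on-line learning such a net is shown inputs on which it disagrees with an unknown target net. After each of these *errors* it may change all its parameters. The aim is to reach the target after a number of errors that is polynomial in $d$, $s$ and $\log n$, however the counterexamples are chosen (Angluin (1988), Littlestone (1988)).

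Maass and Turán (1994) showed that a single threshold gate can do this. They also showed that a conjunction of two gates cannot, even for $d=2$. The obvious remedy is to train a net that is more powerful than the target, and they singled out as an important open problem whether nets of greater size and depth restore a polynomial error bound.

Greater depth does. The sampling method of Bshouty, Cleve, Gavaldà, Kannan and Tamon (1996) yields hypotheses of polynomial size with two hidden layers and an error bound of $O(sd^2\log n)$. The real question is therefore whether the additional layer is needed. There is reason to think that it is not. The target itself has only one hidden layer, and a sufficiently wide hidden layer can compute every function on the domain. Moreover, polynomial width does remove the obstacle for conjunctions of threshold gates (Theorem 4.1).

The main result of this paper is that the additional layer is needed. For $s=d^2$ and $n=2^{d^2}$, every algorithm whose hypotheses have one hidden layer satisfies

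$$\max\{\text{width of the hypotheses},\ \text{number of errors}\}\ \ge\ 2^{\Omega(d^{1/3})}$$

in the worst case (Theorem 5.1 and Corollary 5.2). The bound remains superpolynomial for inputs of only $(\log d)^6$ bits. No restriction is placed on the weights of the hypotheses or on the way they are found, so the result applies to backpropagation as to any other rule. It also covers piecewise polynomial activation functions of degree $O(d^{1/3})$, if the pieces are counted in the width. These include the multithreshold gates of Maass and Turán (1994).

The lower bound holds for randomized algorithms too, provided that the counterexample may depend on the current hypothesis. This proviso is necessary: against an oblivious environment it suffices to choose a random consistent net (Maass (1991)).

The hard targets have many inputs and large output weights. We show that for threshold nets both features are unavoidable. In particular, for constant $d$ every Boolean combination of $s$ halfspaces over $\{0,\dots,n-1\}^d$ is accepted by a threshold net with one hidden layer of width polynomial in $s$ and $\log n$ (Theorem 4.2). Over $\mathbf R^d$ no finite width is enough in general (Gibson and Cowan (1990)).

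The closest earlier result concerns Boolean formulas. Angluin (1990) proved that DNF formulas cannot be learned with polynomially many DNF hypotheses of polynomial size, and Bshouty et al. (1996) proved that formulas of depth three suffice. Our adversary follows Angluin's method of approximate fingerprints. Her lower bound does not extend to our hypotheses, since by Theorem 4.1 DNF formulas *can* be learned by threshold nets with one hidden layer.

There are many results on functions that shallow nets cannot *represent*. For Boolean inputs, exponential bounds are known if the output weights are small (Hajnal, Maass, Pudlák, Szegedy and Turán (1993)) or the hidden weights are small (Forster et al. (2001)). For unrestricted weights we know only of polynomial bounds (see Kane and Williams (2016)). Eldan and Shamir (2016) allow unrestricted weights, but they consider the approximation of a real valued function on $\mathbf R^d$, where we ask only for the correct sign on a finite set. In all these results the hard function is deep, whereas our targets are shallow. On-line learning of neural nets with margin conditions and unrestricted hypotheses is studied by Daniely, Mehalel and Mossel (2025). Braverman, Livni, Mansour, Moran and Nissim (2026) avoid worst case lower bounds by restricting the choice of counterexamples.

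The tool that lets us handle unrestricted weights is a random rescaling of the inputs, which turns an arbitrary threshold gate into a short sum of conjunctions (Lemma 5.3). We combine it with a random restriction in the style of Krause and Pudlák (1997), and with the work of Sherstov (2013 a, 2013 b) on intersections of halfspaces and rational functions.

Section 2 fixes the notation. Section 3 treats learning with two hidden layers, and Section 4 the cases in which one hidden layer suffices. The main theorem is proved in Section 5. Section 6 gives a version of the separation in which the deeper learner runs in polynomial time. Section 7 lists open problems. The Appendix proves the form of Sherstov's theorem that we use.

## 2. Definitions.

Throughout, $n\ge2$ and $\log$ has base 2. We write $[E]$ for the number that is 1 if the statement $E$ holds and 0 otherwise. A *threshold function* has the form $g(\mathbf x)=[\mathbf w\cdot\mathbf x\ge t]$. On a finite domain this includes the functions $[\mathbf w\cdot\mathbf x>t]$.

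The subsets of $\{0,\dots,n-1\}^d$ accepted by threshold nets (1) of width at most $s$ form the class $\mathrm{NET}_n^d(s)$. The corresponding class for ReLU nets is $\mathrm{RELU}_n^d(s)$. In a net with *two hidden layers*, the outputs of a first layer of gates are the inputs of a net (1).

The lower bound will be proved for a more general kind of hypothesis.

**Definition.** A *generalized net* of size $S$ and degree $k$ is a function

$$f(\mathbf x)=\sum_{j=1}^{S}p_j(\mathbf x)\,g_j(\mathbf x),$$

where the $g_j$ are threshold functions and the $p_j$ are real polynomials of degree at most $k$. It accepts $\mathbf x$ if $f(\mathbf x)\ge0$. The subsets of $\{0,\dots,n-1\}^d$ accepted in this way form the class $\mathrm{GNET}_n^d(S,k)$.

Both $\mathrm{NET}_n^d(s)$ and $\mathrm{RELU}_n^d(s)$ are contained in $\mathrm{GNET}_n^d(s+1,1)$. More generally, suppose that each hidden gate has its own activation function, made of at most $j$ polynomial pieces of degree at most $k$. Such a function is the sum of its leftmost polynomial and one correction on a ray for each further piece. Hence the net is a generalized net of size $sj+1$ and degree $k$.

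Let $\mathcal C$ and $\mathcal H$ be classes of subsets of a finite domain $X$. A learning algorithm for $\mathcal C$ with hypotheses from $\mathcal H$ proposes sets $H\in\mathcal H$ until $H$ equals the target $C\in\mathcal C$. Every wrong hypothesis counts as an error and is answered by a *counterexample* from $H\triangle C$. We write $LC^{\mathcal H}(\mathcal C)$ for the least worst case number of errors of a deterministic algorithm, where the worst case is over targets and counterexamples. Computation time is not counted.

A *conjunction* is a product of factors $u_i$ or $1-u_i$ in distinct Boolean variables. The factors are its *literals*. A *$k$-term* is the product of a conjunction and a real polynomial of degree at most $k$. The number of ones in a Boolean vector $\mathbf y$ is $|\mathbf y|$.

We use the symmetrization argument of Minsky and Papert (1988). The average of $y_{i_1}\cdots y_{i_j}$ (with distinct indices) over all $\mathbf y\in\{0,1\}^m$ with $|\mathbf y|=z$ is $\binom zj/\binom mj$, which is a polynomial of degree $j$ in $z$.

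## 3. On-line learning with two hidden layers.

The halving algorithm lets all concepts that are still possible vote on each input. Bshouty et al. (1996) observed that a small sample of voters is enough, because the vote has to be reproduced only where it is lopsided. We record their argument in a form that allows votes of different strength.

**Lemma 3.1.** Let $W\ge1$. Assume that for every $C\in\mathcal C$ there is a function $f_C$ with values in $[1,W]$ on $C$ and in $[-W,-1]$ on $X\setminus C$. Let $r>8W^2\ln|X|$ be an integer. Then $\mathcal C$ can be learned with at most $4W\ln|\mathcal C|$ errors, using hypotheses

$$\{\mathbf x\in X\mid f_{C_1}(\mathbf x)+\dots+f_{C_r}(\mathbf x)\ge0\},\qquad C_1,\dots,C_r\in\mathcal C .$$

**Proof.** Let $V$ be the set of concepts consistent with the counterexamples so far. Call $\mathbf x$ *decided* if at least a fraction $1-\frac1{4W}$ of $V$ gives it the same label $\sigma\in\{-1,1\}$. In that case the mean of $\sigma f_C(\mathbf x)$ over $V$ is at least $1-\frac1{4W}-\frac14\ge\frac12$.

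Draw $C_1,\dots,C_r$ independently from $V$. By Hoeffding's inequality, the sum fails to have sign $\sigma$ at a given decided point with probability at most $e^{-r/(8W^2)}<1/|X|$. Hence some choice has the majority sign at all decided points, and we use it as the next hypothesis. Every counterexample, decided or not, then removes at least a fraction $\frac1{4W}$ of $V$. The target is never removed. □

**Theorem 3.2.** The classes $\mathrm{NET}_n^d(s)$ and $\mathrm{RELU}_n^d(s)$ can be learned with $O(sd^2\log n)$ errors by nets with two hidden layers and $O(sd\log n)$ gates of the same type as the target.

**Proof.** Halfspaces cut out at most $2P^{j}$ subsets of a set of $P$ points in $\mathbf R^j$ (Cover (1965)). Put $P=n^d$. A concept in $\mathrm{GNET}_n^d(S,1)$ is determined by $S$ threshold functions $g_j$ and by a halfspace over the $S(d+1)$ features $g_j$ and $x_ig_j$. So there are at most $(2P^d)^S\cdot2P^{S(d+1)}$ such concepts. Thus $\log|\mathcal C|=O(sd^2\log n)$ for both classes.

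Apply Lemma 3.1 with $W=1$ and $f_C(\mathbf x)=2[\mathbf x\in C]-1$. The function $[\mathbf x\in C]$ needs one threshold gate in the second hidden layer. As the domain is finite, a difference of two ReLU gates can take its place. □

For large $n$ no choice of hypotheses gives a smaller order of growth.

**Proposition 3.3.** Let $d\ge4$ and $s\le\sqrt n$. Every learning algorithm for $\mathrm{NET}_n^d(s)$ or $\mathrm{RELU}_n^d(s)$, with arbitrary hypotheses, makes at least $s\binom{d-2}2\log n$ errors in the worst case.

**Proof.** For $0\le i<s$ let the $i$-th *slice* consist of the points $(\mathbf x',i,i^2)$ with $\mathbf x'\in\{0,\dots,n-1\}^{d-2}$. On this slice the affine function $x_d-2jx_{d-1}+j^2$ has the value $(i-j)^2$. By subtracting a large multiple of it, we extend any halfspace over slice $j$ to a halfspace that misses all other slices. So a union of $s$ halfspaces can induce arbitrary halfspaces on the $s$ slices, and such a union lies in both classes.

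The proof of Theorem 5.1 in Maass and Turán (1994) gives a binary decision tree for halfspaces over $\{0,\dots,n-1\}^{d-2}$ in which every leaf has depth at least $\binom{d-2}2\log n$. The adversary descends one copy of this tree for each slice, always taking the branch that contradicts the current hypothesis. □

The algorithm of Theorem 3.2 is not computationally feasible. Under cryptographic assumptions no algorithm for these classes is (Klivans and Sherstov (2009)).

## 4. Threshold nets with small output weights or few inputs.

The second hidden layer in Theorem 3.2 serves only to give all voters the same strength. It can be omitted if their strengths are comparable to begin with.

**Theorem 4.1.** The threshold nets (1) with integer output weights and $\sum_{j=0}^s|c_j|\le W$ can be learned with $O(Wsd^2\log n)$ errors by threshold nets with one hidden layer of width $O(W^2sd\log n)$.

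**Proof.** Let $f$ be the left side of (1), and apply Lemma 3.1 with $f_C=2f+1$. A sum of $r$ such functions is again of the form (1). □

This covers intersections and unions of halfspaces, and hence DNF formulas. If the number of inputs is fixed, no condition on the weights is needed, since the second layer can be removed from any threshold net.

**Theorem 4.2.** For every $d$ there is a constant $c$ such that each Boolean combination of $s\ge1$ halfspaces over $\{0,\dots,n-1\}^d$ belongs to $\mathrm{NET}_n^d\big(c\,(s\log n)^c\big)$.

**Proof.** All constants in this proof may depend on $d$. Put $\nu=2d+1$.

We may assume that the bounding hyperplanes contain no point of the domain. They divide the box $[0,n-1]^d$ into $O(s^d)$ polytopes with $O(s^d)$ vertices each. By Carathéodory's theorem each polytope is a union of $O(s^{d(d+1)})$ simplices. A simplex of any dimension in $\mathbf R^d$ is an intersection of $\nu$ closed halfspaces. So the given set is a union of $O(s^{d(d+2)})$ sets

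$$I=\{\mathbf x\in\{0,\dots,n-1\}^d\mid\lambda_1(\mathbf x)\ge1,\dots,\lambda_\nu(\mathbf x)\ge1\}.$$

Every halfspace over the domain has integer weights and threshold of absolute value at most $2^{3d(\log d+\log n+3)}$ (Maass and Turán (1994), Lemma A1). Hence we may take affine functions $\lambda_i$ whose values on the domain are integers in $[-2^J,2^J]$, with $J=O(\log n)$.

Fix a smooth function $\chi$ that is 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$. Let $\psi(z)=\chi(z)-\chi(z/2)$ and $\Psi(z_1,\dots,z_\nu)=\prod_i\psi(z_i)$. The sum $\sum_{j=0}^J\psi(2^{-j}z)$ telescopes. It is 0 for $z\le0$ and 1 for $1\le z\le2^J$. Therefore, on the domain,

$$[\mathbf x\in I]=\sum_{j_1,\dots,j_\nu=0}^{J}\Psi\big(2^{-j_1}\lambda_1(\mathbf x),\dots,2^{-j_\nu}\lambda_\nu(\mathbf x)\big). \tag{2}$$

The function $\Psi$ is smooth and has compact support. Such a function is an integral of threshold functions (see Kůrková, Kainen and Kreinovich (1997)). Indeed, since $\nu$ is odd, Fourier inversion in polar coordinates gives

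$$\Psi(\mathbf z)=\int_{\|\theta\|=1}\Gamma_\theta(\theta\cdot\mathbf z)\,d\theta,\qquad
\Gamma_\theta(\tau)=\frac12\int_{\mathbf R}\rho^{\nu-1}\,\widehat\Psi(\rho\theta)\,e^{2\pi i\rho\tau}\,d\rho .$$

The $\Gamma_\theta$ are real Schwartz functions, with bounds that are uniform in $\theta$. Substituting $\Gamma_\theta(\tau)=\int\Gamma_\theta'(t)[\tau\ge t]\,dt$ we get $\Psi(\mathbf z)=\int[\theta\cdot\mathbf z\ge t]\,d\mu(\theta,t)$ for all $\mathbf z\in\mathbf R^\nu$. Here $\mu$ is a finite signed measure that depends only on $d$.

Affine substitutions preserve threshold functions. So by (2) the number of sets $I$ that contain $\mathbf x$ can be written as $A\cdot\mathbf E[\sigma g(\mathbf x)]$, where $(\sigma,g)$ is a random pair of a sign and a threshold function, and $A=O(s^{d(d+2)}(\log n)^\nu)$.

As in Barron (1993), we replace the expectation by an average of $S$ independent samples. For $S>8A^2\ln(2n^d)$, Hoeffding's inequality gives a choice for which the count is approximated with error less than $\frac12$ on the whole domain. Comparing the approximation with $\frac12$ yields the required net. □

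**Corollary 4.3.** For fixed $d$, the class $\mathrm{NET}_n^d(s)$ can be learned with $O(s\log n)$ errors by threshold nets with one hidden layer of width polynomial in $s$ and $\log n$.

**Proof.** The hypotheses of Theorem 3.2 are Boolean combinations of $O(s\log n)$ halfspaces. □

## 5. An exponential lower bound for hypotheses with one hidden layer.

We now let both the number of inputs and the output weights grow.

The idea is to build a *switch* into the target. When the switch is on, the target evaluates a fixed linear function of hidden gates with large coefficients. When it is off, the target accepts. A net with one hidden layer can do this by multiplying the linear function with a quantity that is positive in the first case and *exactly* zero in the second. A few randomly chosen gates provide such a quantity, with an exponentially small probability of failure on each input that we use.

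We show that no single net of moderate size has the intended behavior on all these inputs. So the adversary always has a counterexample that is consistent with almost every target, and from which the learner gains almost nothing.

**Theorem 5.1.** There is a constant $c$ such that the following holds for all integers $k\ge1$. Let $d\ge ck^3$, $s\ge ck^5$ and $\log n\ge ck^5$. Put

$$\mathcal C=\mathrm{NET}_n^d(s)\cap\mathrm{RELU}_n^d(s),\qquad\mathcal H=\mathrm{GNET}_n^d(2^k,k).$$

Then $LC^{\mathcal H}(\mathcal C)\ge2^k$. For every randomized algorithm with hypotheses from $\mathcal H$ there is a target in $\mathcal C$ for which an adversary who sees the hypotheses forces $2^k$ errors with probability at least $\frac12$.

Taking $k$ as large as the conditions allow gives the bounds stated in the introduction.

**Corollary 5.2.** Consider any learning algorithm for $\mathrm{NET}_n^d(s)$ or $\mathrm{RELU}_n^d(s)$ whose hypotheses are threshold or ReLU nets with one hidden layer. In the worst case, the width of its hypotheses or its number of errors is at least

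(a) $2^{\Omega(d^{1/3})}$, if $s\ge d^2$ and $\log n\ge d^2$;

(b) $2^{\Omega((\log d)^{6/5})}$, if $s\ge d$ and $\log n\ge(\log d)^6$. □

**Proof of Theorem 5.1.** The *pattern* of an input $\mathbf x$ is the Boolean vector $\mathbf u$ with $u_i=[x_i\ne0]$. Our targets will depend only on the pattern. The adversary is therefore free to choose the magnitudes of the inputs. The first lemma shows that this freedom destroys most of the power of arbitrary weights.

**Lemma 5.3.** Let $f$ be a generalized net of size $S$ and degree $k$ in $d$ variables, and let $L\ge1$ be an integer. There are $r_1,\dots,r_d\in\{0,\dots,L-1\}$ such that the function $f(2^{r_1}u_1,\dots,2^{r_d}u_d)$ on $\{0,1\}^d$ is a sum of at most $S(d+1)e^{d^2/L}$ $k$-terms.

**Proof.** Choose the $r_i$ independently and uniformly. Consider one threshold function $[\mathbf w\cdot\mathbf x\ge t]$ of $f$. After the substitution it has weights $a_i=2^{r_i}w_i$. We ignore the variables with $w_i=0$.

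Call $i$ a *collision* if $\frac12<|a_i/a_j|<2$ for some $j<i$. Given $r_1,\dots,r_{i-1}$, each $j<i$ causes a collision for at most two values of $r_i$. So the number $Z$ of collisions satisfies

$$\mathbf E[2^Z]\le\prod_{i=1}^d\Big(1+\frac{2(i-1)}L\Big)\le e^{d^2/L}.$$

Fix the variables of the collisions in one of the $2^Z$ possible ways. The absolute values of any two remaining weights differ by a factor of at least 2. Hence the largest of them, say $|a_i|$, exceeds the sum of the others. For $u_i=0$ and $u_i=1$ the weighted sum thus ranges within two disjoint intervals. On at least one of these the gate is constant, whatever its threshold is. On the other we repeat the argument with the next largest weight.

This gives a decision tree with at most $2^Z(d+1)$ leaves in all. The gate is the sum of the conjunctions that describe the accepting leaves. The polynomial factors of $f$ still have degree at most $k$ after the substitution. So the expected total number of $k$-terms is at most $S(d+1)e^{d^2/L}$. □

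The linear function behind the switch is supplied by the next lemma, which is a variant of the main construction of Sherstov (2013 b). It says that a rational function of low degree with the same sign as $\ell$ must take values of very different magnitudes.

**Lemma 5.4.** Let $\Delta\ge1$ be an integer and $\Lambda\ge1$. There is an affine function $\ell$ in $N=O(\Delta\log(2\Delta\Lambda))$ variables with the following properties. Its coefficients are even integers and its constant term is odd, all of absolute value at most $2^N$. No real polynomials $p,q$ of degree at most $\Delta$ satisfy

$$q(\mathbf v)>0\quad\text{and}\quad\Lambda^{-1}q(\mathbf v)\le\operatorname{sgn}(\ell(\mathbf v))\,p(\mathbf v)\le\Lambda\,q(\mathbf v)\qquad\text{for all }\mathbf v\in\{0,1\}^N. \tag{3}$$

**Proof.** See the Appendix. □

We now describe the intended behavior of the targets. Let $G\ge5$ be an integer, to be chosen later, and put

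$$D=5Gk,\qquad m=GD,\qquad\Delta=13k,\qquad\Lambda=(11G)^D .$$

Take $N$ and $\ell$ from Lemma 5.4. We use

$$d_0=m+3N=O(kG^2+k^2G\log G) \tag{4}$$

Boolean variables $\mathbf u=(\mathbf y,\mathbf v)$. The vector $\mathbf y\in\{0,1\}^m$ is divided into $D$ groups of size $G$. The vector $\mathbf v\in\{0,1\}^{3N}$ is divided into $N$ groups $(v_{i1},v_{i2},v_{i3})$. Let $\ell^*(\mathbf v)$ be the result of substituting $v_{i1}+v_{i2}+v_{i3}-1$ for the $i$-th variable of $\ell$. Its values are odd integers.

Call $\mathbf y$ *light* if it has at most $2D$ ones, and *heavy* if it has at most $2D$ zeros. Since $G\ge5$, no vector is both. Define the partial function

$$F(\mathbf y,\mathbf v)=\begin{cases}\operatorname{sgn}\ell^*(\mathbf v)&\text{if $\mathbf y$ is light},\\ +1&\text{if $\mathbf y$ is heavy}.\end{cases}$$

**Lemma 5.5.** No sum $P$ of at most $e^{2k}$ $k$-terms satisfies $F\cdot P>0$ at all points where $F$ is defined.

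**Proof.** Assume that $P$ does. In each group, independently, choose a random ordered pair of distinct variables. Set the first to 0 and the second to 1, and leave the others free.

Suppose that a conjunction has $j$ literals in a group of size $G'$. At least $j/2$ of them are of the same kind (negated or not), so this group falsifies the conjunction with probability at least $j/(2G')$. A conjunction with more than $4Gk$ literals in $\mathbf y$, or more than $12k$ literals in $\mathbf v$, therefore survives with probability less than $e^{-2k}$. Fix a restriction that falsifies all such conjunctions in $P$. Then $P$ becomes a polynomial of degree at most $4Gk+k\le D$ in the free variables $\mathbf y'$ of $\mathbf y$, and of degree at most $\Delta$ in the free variables $\mathbf v'$ of $\mathbf v$.

Each group of $\mathbf v$ has one free variable, and $\ell^*(\mathbf v)=\ell(\mathbf v')$. The vector $\mathbf y'$ has $(G-2)D$ coordinates, and $|\mathbf y|=D+|\mathbf y'|$. Hence $\mathbf y$ is light if $|\mathbf y'|\in I_0$ and heavy if $|\mathbf y'|\in I_1$, where

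$$I_0=\{0,\dots,D\},\qquad I_1=\{(G-3)D,\dots,(G-2)D\}.$$

Let $Q(z,\mathbf v')$ be the average of $P$ over all $\mathbf y'$ with $|\mathbf y'|=z$. This is a polynomial of degree at most $D$ in $z$ and at most $\Delta$ in $\mathbf v'$. Put

$$p(\mathbf v')=\sum_{z\in I_0}Q(z,\mathbf v'),\qquad q(\mathbf v')=\sum_{z\in I_1}Q(z,\mathbf v').$$

All summands of $p(\mathbf v')$ have the sign of $\ell(\mathbf v')$, and all summands of $q(\mathbf v')$ are positive. In particular there is no cancellation in either sum.

Each of $I_0,I_1$ consists of $D+1$ consecutive integers in $[0,GD]$. On this interval, the Lagrange basis polynomials for either set of nodes are bounded in absolute value by

$$\max_{0\le i\le D}\frac{(GD)^D}{i!\,(D-i)!}\le\frac{(2GD)^D}{D!}\le(2eG)^D .$$

Interpolation from $I_0$ gives $|Q(z,\mathbf v')|\le(2eG)^D|p(\mathbf v')|$ for $z\in I_1$. Summing over $z$ and using $D+1\le2^D$ and $4e<11$, we get $q\le\Lambda|p|$. Interpolation from $I_1$ gives $|p|\le\Lambda q$ in the same way. So $p$ and $q$ satisfy (3), which contradicts Lemma 5.4. □

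For $\mathbf x\in\{0,\dots,n-1\}^d$ with $d\ge d_0$, let $(\mathbf y,\mathbf v)$ be the pattern of its first $d_0$ coordinates, and write $F(\mathbf x)=F(\mathbf y,\mathbf v)$. If this value is defined, a set $H$ *agrees with $F$ at $\mathbf x$* when $\mathbf x\in H$ is equivalent to $F(\mathbf x)=+1$.

**Lemma 5.6.** Assume that $k\ge2$, $d_0+1\le e^{k/2}$ and $\lfloor\log n\rfloor\ge2d_0^2/k$. Then every $H\in\mathrm{GNET}_n^d(2^k,k)$ disagrees with $F$ at some point where $F$ is defined.

**Proof.** Otherwise take a generalized net for $H$ and set all coordinates after the first $d_0$ to zero. By adding a small positive constant we obtain a generalized net $f$ of size $2^k+1$ with $F\cdot f>0$ wherever $F$ is defined.

Apply Lemma 5.3 with $L=\lfloor\log n\rfloor$. The point $(2^{r_1}u_1,\dots,2^{r_{d_0}}u_{d_0})$ has coordinates at most $n-1$ and pattern $\mathbf u$. So we obtain a sum of at most

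$$(2^k+1)(d_0+1)e^{k/2}\le(2^k+1)e^k\le e^{2k}$$

$k$-terms that contradicts Lemma 5.5. □

Next we define the targets. Let $T=(T_1,\dots,T_t)$ be a sequence of subsets of $\{1,\dots,m\}$. Let $A_T(\mathbf y)$ be the number of $i$ for which $\mathbf y$ vanishes on $T_i$, and put

$$C_T=\{\mathbf x\mid1+2A_T(\mathbf y)\,\ell^*(\mathbf v)\ge0\}.$$

If $A_T(\mathbf y)=0$ then $\mathbf x\in C_T$. If $A_T(\mathbf y)\ge1$ then $\mathbf x\in C_T$ exactly when $\ell^*(\mathbf v)>0$. Thus

$$\text{$C_T$ agrees with $F$ at $\mathbf x$ if $\mathbf y$ is light and $A_T(\mathbf y)\ge1$, or $\mathbf y$ is heavy and $A_T(\mathbf y)=0$.} \tag{5}$$

Write $\ell^*$ as a linear combination of 1 and the $3N$ functions $1-v_{ij}$, and multiply out. Then $A_T\,\ell^*$ becomes a linear combination of $t(3N+1)$ products of the form

$$\prod_{i\in U}(1-u_i)=\Big[-\sum_{i\in U}x_i\ge0\Big]=\max\Big(0,\ 1-\sum_{i\in U}x_i\Big).$$

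Each product is a single threshold gate and also a single ReLU gate. Hence $C_T$ is accepted by a net of either type with one hidden layer of width $t(3N+1)$.

It suffices to prove the theorem for large $k$, since the remaining cases then follow by increasing $c$. We choose

$$G=6+2\left\lceil\frac{k+2}{\log k}\right\rceil,\qquad t=2k^2 .$$

Then $G\log G=O(k)$, so (4) gives $d_0=O(k^3)$ and $t(3N+1)=O(k^5)$. For a suitable $c$ we have $d\ge d_0$, the assumptions of Lemma 5.6 hold, and every $C_T$ belongs to $\mathcal C$.

Let each $T_i$ contain each element independently with probability $\alpha$, where $(1-\alpha)^{2D}=1/k$. A fixed $\mathbf y$ vanishes on $T_i$ with probability $k^{-|\mathbf y|/(2D)}$. If $\mathbf y$ is light, then

$$\Pr[A_T(\mathbf y)=0]\le(1-1/k)^{2k^2}\le e^{-2k}\le2^{-k-1}.$$

If $\mathbf y$ is heavy, then $|\mathbf y|\ge(G-2)D$, and

$$\Pr[A_T(\mathbf y)\ge1]\le2k^2\cdot k^{-(G-2)/2}\le2^{-k-1}.$$

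By (5), at each point where $F$ is defined, $C_T$ disagrees with $F$ with probability at most $2^{-k-1}$.

Now run any learning algorithm for $2^k$ steps against the following adversary. Each hypothesis is answered by the lexicographically first point at which it disagrees with $F$. Such a point exists by Lemma 5.6. This run does not depend on $T$. So with probability at least $\frac12$ the concept $C_T$ agrees with $F$ at all $2^k$ points. In that case all answers are valid counterexamples for the target $C_T$, and the algorithm has made $2^k$ errors.

For a randomized algorithm the same estimate holds for each outcome of its random choices. By averaging, some fixed $T$ makes all $2^k$ answers valid with probability at least $\frac12$. This completes the proof of Theorem 5.1. □

Lemma 5.3 also gives a short proof that depth helps in *representing* sets of integer vectors, with no restriction on the weights.

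**Proposition 5.7.** Let $\log n\ge5d$. The set of all $\mathbf x\in\{0,\dots,n-1\}^d$ with an odd number of nonzero coordinates is accepted by a threshold net with two hidden layers of $d$ gates each. Every threshold or ReLU net with one hidden layer that accepts it has width at least $e^{d/5}/(d+1)^2-1$.

**Proof.** For the first claim, compute the pattern $\mathbf u$, then the values $[|\mathbf u|\ge j]$ for $j=1,\dots,d$, and take their alternating sum.

Now let a net (1) of width $s$ accept the set. We may assume that the left side of (1) never vanishes. A 1-term is a linear combination of at most $d+1$ conjunctions. So by Lemma 5.3, parity is the strict sign of a linear combination $P$ of $R\le(s+1)(d+1)^2e^{d/5}$ conjunctions.

It is known that this requires $R\ge(3/2)^d$ (see Goldmann (1997), Amano and Maruoka (2005)). Indeed, write $P=(1-u_d)P_0+u_dP_1+P_*$, sorting the conjunctions by the way $u_d$ occurs. Each of $P_0+P_*$, $-P_1-P_*$ and $P_0-P_1$ represents the parity of $d-1$ variables, and one of them has at most $2R/3$ conjunctions. The bound on $R$ follows by induction, and $\ln(3/2)>2/5$ gives the claim. □

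## 6. Polynomial time learners and membership queries.

Theorems 3.2 and 5.1 compare learners of unlimited computational power. If the domain is restricted to the points where $F$ is defined, the deeper learner can be made efficient. At the same time the shallow learner may be given *membership queries*, by which it obtains the label of any point of the domain. For this we replace the random sets $T_i$ by graphs of polynomials.

**Theorem 6.1.** For every sufficiently large $k$ there are a domain $X\subseteq\{0,\dots,n-1\}^d$ and a class $\mathcal C$ of subsets of $X$ with the following properties. The concepts are accepted by threshold nets with one hidden layer of width $s$, and $d,s,\log n$ are polynomial in $k$.

(a) Given a description of $\mathcal C$ of polynomial length, one can learn $\mathcal C$ in polynomial time with at most $80k$ errors, using threshold nets of polynomial size with at most two hidden layers.

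(b) Every algorithm that learns $\mathcal C$ from membership queries and from hypotheses given by generalized nets of size $2^k$ and degree $k$ needs at least $2^k$ queries and hypotheses in the worst case.

**Proof.** Use the construction of Section 5 with $G=640k^2$, $d=d_0$ and $\log n=\lceil2d_0^2/k\rceil$. By (4) we have $d_0=O(k^5)$, so Lemma 5.6 applies. Let $X$ be the set of points where $F$ is defined.

Put $b=G/4=160k^2$, and let $\mathbf F$ be a prime field with $2D<|\mathbf F|\le4D$. Since $b|\mathbf F|\le m$, we can index some of the coordinates of $\mathbf y$ by $\{1,\dots,b\}\times\mathbf F$. For a polynomial $\pi$ over $\mathbf F$ of degree at most $k$ with $\pi(0)=0$, let $T(\pi)$ consist of the sets

$$\{(i,\pi(i)+a)\mid1\le i\le b\},\qquad a\in\mathbf F .$$

The class $\mathcal C$ consists of the sets $C_{T(\pi)}\cap X$. It is described by $k$, $\mathbf F$ and $\ell$.

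We claim that at any $\mathbf x\in X$ the concept $C_{T(\pi)}$ disagrees with $F$ for at most $80k$ polynomials $\pi$, and that a list of at most $80k$ polynomials containing them can be computed in polynomial time.

**Case 1.** $\mathbf y$ is light. The sets in $T(\pi)$ are disjoint, and there are more than $2D$ of them. So $\mathbf y$ vanishes on one of them, and by (5) there is no disagreement.

**Case 2.** $\mathbf y$ is heavy. By (5), a disagreement implies that $\mathbf y$ vanishes on the graph of some $\pi+a$. We use the list decoding method of Sudan (1997). Since $(b/2)(80k+1)>2D$, linear algebra gives a nonzero polynomial $\Phi(\xi,\eta)$ over $\mathbf F$, of degree less than $b/2$ in $\xi$ and at most $80k$ in $\eta$, that vanishes at all indexed zeros of $\mathbf y$. Then $\Phi(\xi,\pi(\xi)+a)$ has $b$ roots and degree less than $b/2+80k^2=b$. So it is zero, and $\eta-\pi(\xi)-a$ divides $\Phi$. There are at most $80k$ such factors. They can be found in time polynomial in $k$ and $|\mathbf F|$ by factoring $\Phi$. This proves the claim.

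For (a), the first hypothesis is $F$ itself. Its first hidden layer computes the pattern. Its second hidden layer computes $[|\mathbf y|\ge m-2D]$ and $[\ell^*(\mathbf v)\ge0]$, and the output gate takes their disjunction. A counterexample leaves at most $80k$ candidates for $\pi$, and the learner tries them in turn.

For (b), the adversary answers membership queries according to $F$, and hypotheses by a point from Lemma 5.6. Each answer excludes at most $80k$ of the $|\mathbf F|^k$ polynomials. Since $80k\cdot2^k<|\mathbf F|^k$, some target is consistent with the first $2^k$ answers. □

## 7. Open problems.

Theorem 5.1 needs inputs with more than one bit. For $n=2$, Lemma 5.5 and the same adversary give an exponential lower bound when the hidden gates of the hypotheses are conjunctions or disjunctions. By Theorem 3.2, a superpolynomial bound for arbitrary threshold gates would separate Boolean threshold circuits of depth two from those of depth three. To our knowledge this is open. The case of Boolean inputs and polynomially bounded hidden weights may be more accessible.

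Our hypotheses include sigmoid gates whose outputs are rounded monotonically to $O(k)$ bits, since these are multithreshold gates. We do not know whether the lower bound holds for exactly evaluated sigmoid gates with unrestricted weights.

It also remains open whether the lower bound survives membership queries on the whole domain $\{0,\dots,n-1\}^d$, and whether the exponent $\frac13$ in Corollary 5.2 can be raised to 1.

Finally, Lemma 3.1 shows that one additional layer suffices for threshold nets of any depth. Is it also necessary for targets with two or more hidden layers?

## Appendix

We prove Lemma 5.4 by the method of Sherstov (2013 b). Lemma A1 is the case of one variable, a crude form of the lower bound of Newman (1964). Lemma A2 provides the distributions that reduce the general case to it. Throughout, $B=\lceil16\Delta\Lambda^2\rceil$ and $M=B^{6\Delta+3}$.

**Lemma A1.** There are no real polynomials $p,q$ in one variable, of degree at most $\Delta$, such that $q(z)>0$ and $\Lambda^{-1}\le\operatorname{sgn}(z)\,p(z)/q(z)\le\Lambda$ for all integers $z$ with $1\le|z|<M$.

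**Proof.** Assume that $p,q$ exist. Their product is nonzero and has at most $2\Delta$ complex roots. So for some $j\in\{0,\dots,2\Delta\}$ no root $\zeta$ satisfies $B^{3j}\le|\zeta|<B^{3j+3}$.

Let $z_1=B^{3j+1}$ and $z_2=B^{3j+2}$, and consider $z\in\{z_1,-z_1,z_2\}$. Write $z-\zeta$ as $z(1-\zeta/z)$ for the small roots and as $-\zeta(1-z/\zeta)$ for the large ones. This gives

$$p(z)/q(z)=\gamma\,z^{h}\,e^{\epsilon(z)},$$

where $\gamma\ne0$ and the integer $h$ do not depend on $z$. The number $\epsilon(z)$ is a sum of at most $2\Delta$ terms $\pm\ln(1+\delta)$ with $|\delta|\le1/B$.ence $|\epsilon(z)|\le4\Delta/B\le\frac14$.

If $h=0$, the quotient of the values at $z_1$ and $-z_1$ has argument in $[-\frac12,\frac12]$, although it must be negative. If $h\ne0$, the absolute values at $z_1$ and $z_2$ differ by a factor of at least $Be^{-1/2}>\Lambda^2$. Both cases are impossible. □

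**Lemma A2.** Let $K=\lceil40\Delta\log B\rceil$. There are $w_0,\dots,w_K\in\{0,\dots,M-1\}$ such that for every integer $z$ the set

$$X_z=\Big\{\xi\in\{0,1\}^K\ \Big|\ w_0+\sum_{i=1}^Kw_i\xi_i\equiv z\pmod M\Big\}$$

carries a probability distribution under which any $\Delta$ coordinates are independent and uniform.

**Proof.** Put $J=(K+1)^\Delta$. Since $\log B\ge\max(4,\log\Delta)$, we have $\log(K+1)\le4\log B$. Therefore

$$\log(16J^4M^2)\le4+16\Delta\log B+18\Delta\log B<K.$$

Choose the $w_i$ independently and uniformly. For fixed $z$, the events $\xi\in X_z$ have probability $1/M$. They are pairwise independent, because $w_0$ is uniform and two distinct Boolean vectors differ by $\pm1$ in some coordinate.

Let $\chi_U(\xi)=(-1)^{\sum_{i\in U}\xi_i}$ and $V=2^K/M$. The sum of $\chi_U$ over $X_z$ has variance at most $V$. Its mean is $V$ for $U=\emptyset$ and 0 otherwise. By Chebyshev's inequality it deviates from its mean by $V/(4J)$ or more with probability at most $16J^2/V$. There are $M$ residues and at most $J^2$ sets with $|U|\le2\Delta$. Since $16J^4M^2<2^K$, some choice of the $w_i$ avoids all these deviations. For this choice $|X_z|\ge3V/4$, and the average $\mathbf E_z$ over $X_z$ satisfies

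$$|\mathbf E_z\,\chi_U|\le\frac1{3J}\qquad\text{for }1\le|U|\le2\Delta .$$

We need a distribution on $X_z$ under which all $\chi_U$ with $1\le|U|\le\Delta$ have mean 0. If there is none, the separation theorem for convex sets gives a function $g=\sum_{1\le|U|\le\Delta}g_U\chi_U$ that is positive on $X_z$. Normalize it by $\sum|g_U|=1$. Then $0<g\le1$ on $X_z$, so

$$\mathbf E_z\,g^2\le\mathbf E_z\,g\le\frac1{3J}.$$

On the other hand, expanding the square gives

$$\mathbf E_z\,g^2\ge\sum_Ug_U^2-\frac1{3J}\ge\frac1J-\frac1{3J},$$

a contradiction. □

**Proof of Lemma 5.4.** Let $N=2K+1$ and $\mathbf v=(\xi,\eta)$, with $\xi\in\{0,1\}^K$ and $\eta\in\{0,1\}^{K+1}$. Define

$$\ell(\xi,\eta)=2\Big(w_0+\sum_{i=1}^Kw_i\xi_i-M\sum_{i=1}^{K+1}\eta_i\Big)-1 .$$

Then $N=O(\Delta\log(2\Delta\Lambda))$, and the coefficients are as required since $2M<2^K$.

For an integer $z$ with $1\le|z|<M$, draw $\xi$ from the distribution on $X_z$ given by Lemma A2. The number

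$$j=\Big(w_0+\sum_{i=1}^Kw_i\xi_i-z\Big)\Big/M$$

is an integer with $-1<j<K+2$. Draw $\eta$ uniformly among the vectors with $j$ ones. Then $\ell(\xi,\eta)=2z-1$, which has the sign of $z$.

Let $p$ be a polynomial of degree at most $\Delta$ in $(\xi,\eta)$. Its average over $\eta$ is a polynomial of total degree at most $\Delta$ in $(\xi,j)$, and hence in $(\xi,z)$. Each monomial in at most $\Delta$ of the $\xi_i$ has a mean that does not depend on $z$. So the mean of $p$ is a polynomial $\bar p(z)$ of degree at most $\Delta$.

If $p$ and $q$ satisfied (3), taking means would give $\bar q(z)>0$ and $\Lambda^{-1}\bar q(z)\le\operatorname{sgn}(z)\,\bar p(z)\le\Lambda\,\bar q(z)$ for all integers $z$ with $1\le|z|<M$. This contradicts Lemma A1. □
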